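\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Heavy-Ball Methods That Are Optimal at Every Iteration\\ Are St\"ormer--Verlet Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orvieto found an exactly conserved Lyapunov function for one Heavy-ball schedule on convex quadratics, by rescaling the method into the St\"ormer--Verlet discretization of a harmonic oscillator. For a suitable error measure, that schedule is also exactly minimax optimal at every iteration. We show that the second property forces the first. Take any compact set of eigenvalues and any continuous spectral error measure that is positive and analytic on some small interval. If a Heavy-ball schedule is minimax optimal at all large iterations, then it is eventually a rescaled St\"ormer--Verlet scheme, with one time step or two alternating ones. A condition on the roots of its residual polynomials makes this an equivalence. On an interval, the error measures that admit such a schedule turn out to be exactly the classical Bernstein--Szeg\H{o} weights. For every other rational error measure, such as the squared gradient norm, no method with predetermined coefficients and bounded memory stays optimal, whether or not it shifts its gradient evaluations.
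\end{abstract}

\section{Introduction}
We minimize $f(q)=f^*+\frac12\langle q-q^*,A(q-q^*)\rangle$ with $A$ positive semidefinite, in coordinates where $q^*=0$. A \emph{Heavy-ball method} is an iteration
\begin{equation*}
q_{k+1}=q_k+\beta_k(q_k-q_{k-1})-\alpha_k\nabla f(q_k),\qquad q_{-1}=q_0,\tag{\texttt{HB}}
\end{equation*}
whose coefficients $\alpha_k>0$ ($k\ge0$) and $\beta_k>0$ ($k\ge1$) are fixed in advance. Its iterates are $q_k=P_k(A)q_0$, where $P_k$ has degree $k$ and $P_k(0)=1$. By the standard theory of three-term recurrences \cite{szego,fischer}, the roots of $P_k$ are simple and positive, and they strictly interlace those of $P_{k+1}$.

\subsection{Optimality at one iteration and at all iterations}
A \emph{criterion} consists of a compact set $E\subset[0,\infty)$ and a continuous function $W:E\to[0,\infty)$, with $W(0)=0$ if $0\in E$. It is \emph{regular} if $E$ contains an open interval, however short, on which $W$ is positive and real-analytic. Over all Hessians with spectrum in $E$,
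\[
\sup_{A,\,q_0}\frac{\langle q_k,W(A)q_k\rangle}{\|q_0\|^2}=\max_E WP_k^2 .
\]
The choices $W=1,\lambda,\lambda^2$ measure the squared distance, the suboptimality and the squared gradient norm. Changing the norm of $q_0$ gives other powers of $\lambda$.

We call $P_k$ \emph{optimal} if it minimizes $\max_E WP^2$ among polynomials of degree at most $k$ with $P(0)=1$. For the usual criteria in high dimension, no deterministic first-order method does better \cite{nemirovsky}. By Chebyshev's alternation theorem \cite{achieser}, $P_k$ is optimal if and only if $\sqrt W P_k$ attains its largest modulus on $E$, with alternating signs, at $k+1$ \emph{alternation points} $x_0<\dots<x_k$. There is then exactly one root between two consecutive alternation points.

An optimal polynomial exists for each $k$, but different degrees need not come from one run of one method. We call a method \emph{anytime optimal} if $P_k$ is optimal for all sufficiently large $k$.

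\subsection{The oscillator behind one optimal method}
Orvieto \cite{orvieto} studies the schedules
\begin{equation*}
\beta_k=\frac{k}{k+r},\qquad \alpha_k=h^2\,\frac{k+r/2}{k+r}\tag{\texttt{HB}$r$}
\end{equation*}
(our index is his minus one). For $r=2$ he uses the substitution $u_k=(k+1)q_k$ of Flammarion and Bach \cite{flammarion}. It gives $u_{k+1}-2u_k+u_{k-1}=-h^2Au_k$, the St\"ormer--Verlet scheme for $\ddot u=-Au$. His Lyapunov function is the conserved quantity
\begin{equation}\label{eq:orvieto}
V_k=\|u_k\|^2+\|u_{k-1}\|^2-2\big\langle u_k,\big(1-\tfrac{h^2}{2}A\big)u_{k-1}\big\rangle .
\end{equation}
Its positivity is governed by the matrix $A-\frac{h^2}4A^2$. Take the corresponding criterion $W=\lambda-\frac{h^2}4\lambda^2$ on $[0,4/h^2]$, and put $\cos\theta=1-h^2\lambda/2$. Then
\[
\sqrt W\,P_k=\frac{\sin((k+1)\theta)}{h(k+1)},
\]
which alternates $k+1$ times. So \texttt{HB}2 is optimal at every iteration, and we are led to ask:
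\begin{center}
\emph{Which schedules conserve a Lyapunov function like \eqref{eq:orvieto}?\\
Can a schedule be anytime optimal without conserving one?}
\end{center}

\subsection{Contributions}
\begin{enumerate}
\item Section~\ref{sec:inv} classifies the schedules that conserve a quadratic form in which, as in \eqref{eq:orvieto}, the Hessian enters only through the cross term. They are the rescaled St\"ormer--Verlet schemes with at most two alternating time steps.
\item Section~\ref{sec:main} contains the main result: every method that is anytime optimal for a regular criterion is of this kind. We determine which of these methods are anytime optimal, and recover the criterion from the conserved quantity.
\item Section~\ref{sec:memory} gives a dichotomy for rational criteria on an interval. Either Heavy-ball is anytime optimal, or a method with predetermined coefficients must store $\Omega(k^{1/5})$ vectors to remain optimal around iteration $k$.
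\end{enumerate}

\paragraph{Related works.}
The known results go in the sufficient direction. The Chebyshev method is anytime optimal for $W=1$ on $[\mu,L]$ \cite{golub}, and a variant is for $W=\lambda$ on $[0,L]$ \cite{nemirovsky}. More generally, the work of Chebyshev, Markov, Bernstein and Szeg\H{o} gives explicit polynomials that are both minimax and orthogonal when $(\lambda-\mu)(L-\lambda)/W$ is a polynomial \cite{achieser,szego}. Lebedev \cite{lebedev} built iterative methods from them. We know of no earlier converse. Leading-order asymptotics cannot provide one: by Bernstein's asymptotic formula \cite[Ch.~12]{szego}, every smooth positive criterion on an interval has a Heavy-ball method that is optimal up to a factor $1+o(1)$.

For spectra with gaps, see \cite{fischer} and the cyclical step-sizes of Goujaud et al.\ \cite{cyclical}. The Faber--Manteuffel theorem \cite{faber} answers an analogous question about short recurrences for conjugate gradient methods. Their coefficients depend on the instance, so they are outside our scope. Beyond quadratics, Heavy-ball does not in general reach Nesterov's rates \cite{gtd,mazhang}, although Verlet energies give speedups under higher smoothness \cite{verlet}.

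Two classical ideas enter our proofs. One is to write an extremal polynomial as the cosine of an analytic phase \cite{sodin}. The other is the perturbation theory of asymptotically periodic recurrences, where forms like \eqref{eq:orvieto} appear as Tur\'an determinants \cite{geronimo}.

\section{From conserved Lyapunov functions to oscillators}\label{sec:inv}
Given numbers $s_k>0$, put $u_k=s_kq_k$ and $p_k=s_kP_k$. Then \texttt{HB} becomes
\begin{equation}\label{eq:rec}
a_kp_{k+1}+c_kp_{k-1}=X_kp_k,\qquad X_k:=b_k-\lambda,
\end{equation}
with
\[
a_k=\frac{s_k}{\alpha_ks_{k+1}},\qquad b_k=\frac{1+\beta_k}{\alpha_k},\qquad c_k=\frac{\beta_ks_k}{\alpha_ks_{k-1}}.
\]
Define the \emph{defect}
\[
\delta_k:=|a_{k+1}-c_k|+|c_{k+1}-a_k|+|b_{k+1}-b_k| .
\]
We call the method a \emph{rescaled oscillator} if the $s_k$ can be chosen so that $\delta_k=0$ for all large $k$. Eventually $b_k=b$ is then constant, and $(a_k,c_k)$ alternates between $(a,c)$ and $(c,a)$. Since
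\begin{equation}\label{eq:intrinsic}
a_k^2=a_kc_{k+1}=\frac{\beta_{k+1}}{\alpha_k\alpha_{k+1}},
\end{equation}
the method determines these numbers, and it determines the tail of $(s_k)$ up to a common factor.

To explain the name, set $\mu=b-a-c$, $H^2=2/a+2/c$ and $h_k=2/(a_kH)$. Then $h_k+h_{k-1}=H$, and \eqref{eq:rec} reads
\[
\frac{u_{k+1}-u_k}{h_k}-\frac{u_k-u_{k-1}}{h_{k-1}}=-\frac{h_k+h_{k-1}}2\,(A-\mu)u_k .
\]
This is St\"ormer--Verlet for $\ddot u=-(A-\mu)u$ with two alternating time steps, which coincide when $a=c$.

\subsection{Lyapunov equations with a free cross term}
Let
\[
M_k=\begin{pmatrix}X_k/a_k&-c_k/a_k\\1&0\end{pmatrix},\qquad
\Gamma(\gamma)=\begin{pmatrix}1&\gamma\\ \gamma&1\end{pmatrix},
\]
so that $M_k$ maps $(p_k,p_{k-1})$ to $(p_{k+1},p_k)$. Put
\[
\gamma_k^-=\frac{X_k^2+c_k^2-a_k^2}{2c_kX_k},\qquad \gamma_k^+=\frac{X_k^2+a_k^2-c_k^2}{2a_kX_k}.
\]
Comparing entries shows that, when $X_k\ne0$,
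\begin{equation}\label{eq:lyap}
M_k\Gamma(\gamma)M_k^T=\Gamma(\gamma')\quad\Longleftrightarrow\quad \gamma=\gamma_k^-\ \text{ and }\ \gamma'=\gamma_k^+ .
\end{equation}
Two consecutive steps therefore fit together when $\gamma_k^+=\gamma_{k+1}^-$. We measure the mismatch by the cubic polynomial
\begin{align*}
\Pi_k&:=2a_kc_{k+1}X_kX_{k+1}(\gamma_k^+-\gamma_{k+1}^-)\\
&\phantom{:}=c_{k+1}X_{k+1}(X_k^2+a_k^2-c_k^2)-a_kX_k(X_{k+1}^2+c_{k+1}^2-a_{k+1}^2).
\end{align*}

\begin{lemma}\label{lem:cubic}
Let $I$ be a bounded interval of positive length. Suppose that $a_j,c_j\in[1/C_0,C_0]$ and $|b_j|\le C_0$ for $j=k,k+1$. Then $\delta_k\le C\sup_I|\Pi_k|$, where $C$ depends only on $I$ and $C_0$.
\end{lemma}
\begin{proof}
Let $\epsilon=\sup_I|\Pi_k|$. All coefficients of $\Pi_k$ are $O(\epsilon)$, and the cubic one gives $c_{k+1}-a_k=O(\epsilon)$. Replace $c_{k+1}$ by $a_k$ and divide by $a_k$. The resulting polynomial
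\[
(b_k-b_{k+1})X_kX_{k+1}+(a_k^2-c_k^2)X_{k+1}-(a_k^2-a_{k+1}^2)X_k
\]
still has coefficients $O(\epsilon)$, so $b_k-b_{k+1}=O(\epsilon)$. Replacing $b_{k+1}$ by $b_k$ leaves $(a_{k+1}^2-c_k^2)X_k$. Hence $a_{k+1}-c_k=O(\epsilon)$.
\end{proof}

A \emph{cross-term invariant} is a sequence of forms
\[
V_k=\xi_k\|q_k\|^2+\xi_k'\|q_{k-1}\|^2+2\langle q_k,\chi_k(A)q_{k-1}\rangle,
\]
with numbers $\xi_k,\xi'_k>0$ and arbitrary real functions $\chi_k$ on an open interval $I$, that is conserved in the following sense. For all large $k$, all $A$ with spectrum in $I$ and all values of $(q_k,q_{k-1})$, one step of the method gives $V_{k+1}=V_k$.

\begin{proposition}\label{prop:inv}
A Heavy-ball method has a cross-term invariant if and only if it is a rescaled oscillator. One such invariant is then
\begin{equation}\label{eq:V}
V_k=c_k^2\big(\|u_k\|^2+\|u_{k-1}\|^2-2\langle u_k,\gamma^-_k(A)u_{k-1}\rangle\big).
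\end{equation}
\end{proposition}
\begin{proof}
Given an invariant, choose $s_k$ recursively so that $\xi_k/s_k^2=\xi'_k/s_{k-1}^2$. At the eigenvalue $\lambda$, the matrix of $V_k$ in the variables $(u_k,u_{k-1})$ has the form $\nu_k\Gamma(-\gamma_k(\lambda))$ with $\nu_k>0$. Conservation means $\nu_{k+1}M_k^T\Gamma(-\gamma_{k+1})M_k=\nu_k\Gamma(-\gamma_k)$. Taking adjugates, this is equivalent to
\[
\nu_{k+1}(c_k/a_k)^2\,\Gamma(\gamma_{k+1})=\nu_k\,M_k\Gamma(\gamma_k)M_k^T .
\]
The lower right entries show that the two scalar factors agree. By \eqref{eq:lyap}, $\gamma_k^+=\gamma_{k+1}=\gamma_{k+1}^-$ on $I\setminus\{b_k,b_{k+1}\}$. Thus $\Pi_k=0$, and $\delta_k=0$ by Lemma~\ref{lem:cubic}. Conversely, if the defects vanish, then $\gamma_k=\gamma_k^-$ and $\nu_k=c_k^2$ solve the displayed equation on any interval that avoids $b$.
\end{proof}

\subsection{Amplitude and phase of a rescaled oscillator}
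Fix a rescaled oscillator and let $k$ be large. Write $X=b-\lambda$, $\gamma_k=\gamma_k^-$, $\mu=b-a-c$ and $L=b+a+c$. Define
\[
\Sigma=\{\lambda:\ |a-c|\le|X|\le a+c\},\qquad
\Delta=c_k^2(1-\gamma_k^2)=\frac{\big((a+c)^2-X^2\big)\big(X^2-(a-c)^2\big)}{4X^2}.
\]
If $a=c$, then $\Sigma=[\mu,L]$ and the singularities at $X=0$ are removable. Otherwise $\Sigma$ consists of two intervals of equal length. In both cases $\Delta$ is positive inside $\Sigma$ and has simple zeros at its endpoints. By Proposition~\ref{prop:inv}, the rational function
\begin{equation}\label{eq:v}
v:=c_k^2(p_k^2+p_{k-1}^2-2\gamma_kp_kp_{k-1})=\Delta p_k^2+c_k^2(p_{k-1}-\gamma_kp_k)^2
\end{equation}
does not depend on $k$. Note that $Xv$ is a polynomial, and so is $v$ if $a=c$. Set
\[
W_*:=\Delta/v .
\]

\begin{proposition}\label{prop:phase}
The function $W_*$ is continuous on $\Sigma$ and positive in its interior. On each component of $\Sigma$, for all large $k$,
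\[
\sqrt{W_*}\,p_k=\cos\Phi_k,\qquad \Phi_{k+2}=\Phi_k+\Theta,
\]
where $\Phi_k$ and $\Theta$ are continuous and strictly increasing. At an endpoint of a component, either $v\ne0$ and $W_*=0$, or $v=0$ and $W_*p_k^2=1$.
\end{proposition}
\begin{proof}
On $\Sigma$ we have $v\ge\Delta\max(p_k^2,p_{k-1}^2)$, and $p_k,p_{k-1}$ have no common root. So $v$ is positive inside $\Sigma$ and has at most simple zeros at the endpoints. This gives the first claim. If $v$ vanishes at an endpoint, then so does $p_{k-1}-\gamma_kp_k$. Hence $1-W_*p_k^2=c_k^2(p_{k-1}-\gamma_kp_k)^2/v$ tends to zero there, which gives the last claim.

Let $\theta_k=\arccos\gamma_k$, so that $c_k\sin\theta_k=\sqrt\Delta$ and
\begin{equation}\label{eq:triangle}
a_ke^{i\theta_{k+1}}+c_ke^{-i\theta_k}=X .
\end{equation}
Fix a large index $j$. By \eqref{eq:v} we may define a real phase $\Phi_j$ by
\[
e^{i\Phi_j}=\big(\sqrt\Delta\,p_j+ic_j(p_{j-1}-\gamma_jp_j)\big)/\sqrt v,
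\]
and we extend it by $\Phi_k-\Phi_{k-1}=\theta_k$. By \eqref{eq:triangle}, $\cos\Phi_k$ solves \eqref{eq:rec}. It equals $\sqrt{W_*}p_k$ for $k=j-1$ and $k=j$, and hence for all later $k$.

For $\Theta=\theta_k+\theta_{k+1}$ we find $\cos\Theta=(X^2-a^2-c^2)/(2ac)$ and $\sin\Theta=X\sqrt\Delta/(ac)$. Therefore $d\Theta/d\lambda=1/\sqrt\Delta$. Parametrize a component $[e,e']$ by $\lambda=e+(e'-e)\sin^2(t/2)$ with $t\in[0,\pi]$. Both $\sqrt\Delta$ and $\sqrt v$ are analytic in $t$ on this closed interval. So are $e^{i\Phi_j}$ and $e^{i\theta_k}$, being bounded quotients of analytic functions. As $d\Theta/dt$ has a positive lower bound, $d\Phi_k/dt>0$ for all large $k$.
\end{proof}

In particular the roots of $p_k$ become dense in $\Sigma$. They are positive, so $\mu\ge0$.

\section{Anytime optimal Heavy-ball methods}\label{sec:main}
\subsection{The classification}
Call a rescaled oscillator \emph{proper} if the following two conditions hold.
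\begin{itemize}
\item The sequence $s_k$ is not eventually constant. This excludes the undamped St\"ormer--Verlet scheme itself.
\item For all large $k$, every root of $P_k$ lies in $(\mu,L)$, and at most one lies in the closed gap $\{|X|\le|a-c|\}$.
\end{itemize}

\begin{theorem}\label{thm:main}
A Heavy-ball method is anytime optimal for some regular criterion if and only if it is a proper rescaled oscillator. In that case it conserves \eqref{eq:V} for all large $k$, and it is anytime optimal for $(\Sigma,W_*)$.

The criterion is essentially unique. If the method is anytime optimal for a regular criterion $(E,W)$, then $\Sigma\subset E$, the function $W$ is a constant multiple of $W_*$ on $\Sigma$, and $W$ vanishes at all but finitely many points of $E\setminus\Sigma$.
\end{theorem}

\begin{corollary}\label{cor:interval}
Let $([\mu,L],W)$ be a regular criterion with $W>0$ on $(\mu,L)$. An anytime optimal Heavy-ball method exists if and only if $(\lambda-\mu)(L-\lambda)/W$ is a polynomial.
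\end{corollary}
\begin{proof}
If such a method exists, the theorem gives $\Sigma=[\mu,L]$. Then $a=c$, $\Delta=(\lambda-\mu)(L-\lambda)/4$, and $v$ is a polynomial.

The other direction is classical. Write $W=(\lambda-\mu)^{n_\mu}(L-\lambda)^{n_L}/\rho$, with $n_\mu,n_L\in\{0,1\}$ and a polynomial $\rho>0$ on $[\mu,L]$. The orthogonal polynomials of the measure $W\,d\lambda/\sqrt{(\lambda-\mu)(L-\lambda)}$, normalized at $0$, define a Heavy-ball method. Put $\lambda=\mu+(L-\mu)\sin^2(t/2)$. By \cite[Thm.~2.6]{szego}, for large $k$ the function $\sqrt WP_k$ is a multiple of
\[
\cos\Big(\big(k+\tfrac{n_\mu+n_L}2\big)t-\tfrac{\pi}2n_\mu-\vartheta(t)\Big),
\]
where $\vartheta$ is continuous and $\vartheta(0)=\vartheta(\pi)=0$. The phase passes through $0,\pi,\dots,k\pi$, so $P_k$ is optimal.
\end{proof}

Several concrete consequences follow.
\begin{itemize}
\item \emph{Powers.} On $[0,L]$, the only criterion $\lambda^s$ with $s>0$ that admits an anytime optimal schedule is the suboptimality, $s=1$. On $[\mu,L]$ with $\mu>0$, the exponents that admit one are exactly $s=0,-1,-2,\dots$
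\item \emph{Spectral gaps.} Let $E$ be a finite union of intervals, with $W>0$ in their interiors. An anytime optimal schedule can exist only if $E$ is one interval, or two of equal length. In the second case $W_*$ has a pole at the center $b$ of the gap, so no power $\lambda^s$ qualifies.
\item \emph{The family \texttt{HB}$r$.} Here the last expression in \eqref{eq:intrinsic} equals
\[
h^{-4}\,\frac{(k+1)(k+r)}{(k+r/2)(k+1+r/2)} .
\]
For $r>0$ this is eventually periodic only if $r=2$. No other member is anytime optimal for any regular criterion.
\item \emph{The step-size factor.} Anytime optimality forces $\alpha_k$ to be eventually proportional to $1+\beta_k$. The factor that multiplies $h^2$ in \texttt{HB}$r$, treated in \cite{orvieto} as a convenience for the analysis, is exactly $(1+\beta_k)/2$.
\end{itemize}

\subsection{Proof of the theorem}
The main task is to derive $\delta_k=0$ from optimality. We write each optimal polynomial locally as a cosine, and show that the matching sines almost solve \eqref{eq:rec}. This makes the defects exponentially small. The Lyapunov equation then bounds their tail by a small multiple of itself.

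In the next four lemmata the method is anytime optimal for a regular criterion $(E,W)$, and $k$ is large. Let $w=\sqrt W$, and choose $s_k$ so that
\[
N_k:=wp_k\quad\text{satisfies}\quad\max_E|N_k|=1 .
\]
Let $J$ be the convex hull of $E$, and let $g>0$ be the Green function of $\C\setminus J$ with pole at infinity. Constants $C$ do not depend on $k$.

\begin{lemma}\label{lem:growth}
For every polynomial $T$ of degree at most $k$ and every $z\in\C\setminus J$,
\begin{equation}\label{eq:dom}
|T(z)|\le\frac{\max_{x\in J}|z-x|}{\dist(z,J)}\,\max_E(w|T|)\,|p_k(z)| .
\end{equation}
In particular, for each $\epsilon>0$ we have $|p_k(z)|\ge e^{kg(z)}/C_\epsilon$ whenever $\dist(z,J)\ge\epsilon$.
\end{lemma}
\begin{proof}
Let $\Omega(z)=\prod_j(z-x_j)$, the product being over the alternation points, and let $m_j=1/(w(x_j)|\Omega'(x_j)|)$. Both $p_k(x_j)$ and $\Omega'(x_j)$ alternate in sign. Lagrange interpolation therefore gives
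\[
\frac{p_k(z)}{\Omega(z)}=\pm\sum_j\frac{m_j}{z-x_j},\qquad
\Big|\frac{T(z)}{\Omega(z)}\Big|\le\max_E(w|T|)\sum_j\frac{m_j}{|z-x_j|}.
\]
If $x_*$ is the point of $J$ closest to $z$, then $\re\frac{z-x_*}{z-x_j}\ge\frac{|z-x_*|^2}{|z-x_j|^2}$. So the first sum has modulus at least $|z-x_*|\sum_jm_j|z-x_j|^{-2}$, and \eqref{eq:dom} follows. For the last claim take the Chebyshev polynomial of $J$, which satisfies $|T|\le1$ on $J$ and $|T|\ge\sinh(kg)$ outside.
\end{proof}

\begin{lemma}\label{lem:sine}
There is a disc $D$ with real center, on which $w$ is holomorphic and bounded away from zero, with the following property. For all large $k$ there is a holomorphic function $S_k$ on $D$, real on the real axis, such that $N_k^2+S_k^2=1$ and $F_k:=N_k+iS_k$ satisfies
\[
|F_k|\le\min(1,1/|N_k|)\quad\text{on the upper half of }D .
\]
\end{lemma}
\begin{proof}
Choose a rectangle $Q=\{|\re z-x^\circ|\le3\varrho,\ |\im z|\le\varrho\}$ whose real segment lies in the interval of analyticity. We take it so small that $w$ is holomorphic and zero-free near $Q$. Let $D$ have center $x^\circ$ and radius $\varrho$.

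We first show that any fixed subinterval of $Q\cap\R$ contains two roots of $p_k$, and hence an alternation point, for all large $k$. Otherwise some smaller interval $I$ is free of roots along a subsequence. The functions $k^{-1}\log|p_k|$ are then harmonic on the disc with diameter $I$. Since $|p_k|\le C$ on $I$, Bernstein's growth inequality bounds them above on this disc. By Lemma~\ref{lem:growth} and Harnack's theorem, a further subsequence converges to a harmonic function. The limit is at least $g>0$ off the real axis and at most $0$ on $I$. This contradicts the minimum principle.

Next, let $\zeta_1,\dots,\zeta_k\in J$ be the roots of $p_k$, so that
\[
\frac{N_k'}{N_k}=\frac{w'}{w}+\sum_{j=1}^k\frac1{z-\zeta_j}.
\]
On $Q$ we have $|\im(w'/w)|\le C|\im z|$ and $\sum_j|z-\zeta_j|^{-2}\ge k/C$. For large $k$ it follows that $\im(N_k'/N_k)<0$ on the upper half of $Q$. Thus $|N_k(x+iy)|$ increases strictly with $|y|$. Likewise $(N_k'/N_k)'<0$ on $Q\cap\R$ away from the roots. So $\log|N_k|$ is strictly concave between roots, and the alternation points inside $Q$ are nondegenerate maxima of $|N_k|$.

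Take consecutive alternation points $x'<x''$ inside $Q$, and consider the rectangle $[x',x'']\times[-\varrho,\varrho]$. On its boundary $|N_k|>1$, except at $x'$ and $x''$. This holds on the vertical sides by monotonicity and on the horizontal sides by Lemma~\ref{lem:growth}. The rectangle contains one root of $N_k$. By Rouch\'e's theorem, $N_k$ takes each value in $(-1,1)$ exactly once there, and by the intermediate value theorem it does so on the real axis. By the open mapping theorem, it cannot take the values $\pm1$ at a nonreal point either.

These rectangles cover $D$, by the second paragraph. Hence on $D$ we have $N_k(z)\in[-1,1]$ only for real $z$, and all zeros of $1-N_k^2$ are double. So $1-N_k^2$ has a holomorphic square root $S_k$, which is real on the real axis. Since $F_k+1/F_k=2N_k$, we have $|F_k|\ne1$ off the axis. Choose the sign of $S_k$ so that $|F_k|<1$ on the upper half of $D$. There $2|N_k|\le|F_k|+1/|F_k|\le2/|F_k|$.
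\end{proof}

Since $N_k$ solves \eqref{eq:rec}, the residual of the sines has two expressions:
\begin{equation}\label{eq:G}
G_k:=a_kS_{k+1}+c_kS_{k-1}-X_kS_k=-i\,(a_kF_{k+1}+c_kF_{k-1}-X_kF_k).
\end{equation}
Let $D'$ be the disc with center $x^\circ$ and radius $\varrho/2$.

\begin{lemma}\label{lem:small}
The coefficients $a_k,b_k,c_k$ are bounded, and $a_k,c_k$ are bounded away from zero. There is $\kappa>0$ such that $|G_k|\le Ce^{-\kappa k}$ on $D'$. For every interval $I\subset D'\cap\R$ of positive length,
\begin{equation}\label{eq:deltaG}
\delta_k\le C_I\sup_I\big(|G_k|+|G_{k+1}|\big).
\end{equation}
\end{lemma}
\begin{proof}
The number $b_k$ is the sum of the roots of $p_{k+1}$ minus the sum of those of $p_k$. It lies in $J$ by interlacing. The number $a_k$ is the modulus of the ratio of the leading coefficients of $p_k$ and $p_{k+1}$. Applying \eqref{eq:dom} in degree $k+1$ to $T=\lambda p_k$ and letting $z\to\infty$ gives $a_k\le\max J$.

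The modulus of $G_k$ is symmetric about the real axis. By \eqref{eq:G} and Lemma~\ref{lem:sine}, $|G_k|\le C(1+c_k)$ on $D$. Where $|\im z|\ge\varrho/6$, Lemma~\ref{lem:growth} improves this by an exponentially small factor. That region contains at least a third of every circle of radius $\varrho/3$ centered in $D'$. Since $\log|G_k|$ is subharmonic, we get $|G_k|\le C(1+c_k)e^{-\kappa k}$ on $D'$.

On the real axis $|F_k|=1$, so \eqref{eq:G} gives
\begin{equation}\label{eq:ineq}
|a_k-c_k|-|G_k|\le|X_k|\le a_k+c_k+|G_k|\qquad\text{on }D'\cap\R .
\end{equation}
The left inequality shows that $c_k$ is bounded, and so $|G_k|\le Ce^{-\kappa k}$. As $|X_k|$ varies by at least $\varrho/2$ on $D'\cap\R$, the two inequalities together give $2\min(a_k,c_k)\ge\varrho/2-o(1)$.

Finally, let $\omega=\re(F_{k+1}/F_k)$ on $I$. Take squared moduli in the identities
\[
X_kF_k-a_kF_{k+1}=c_kF_{k-1}-iG_k,\qquad X_{k+1}F_{k+1}-c_{k+1}F_k=a_{k+1}F_{k+2}-iG_{k+1}.
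\]
This yields
\begin{align*}
X_k^2+a_k^2-c_k^2&=2a_kX_k\,\omega+O(|G_k|),\\
X_{k+1}^2+c_{k+1}^2-a_{k+1}^2&=2c_{k+1}X_{k+1}\,\omega+O(|G_{k+1}|).
\end{align*}
The terms with $\omega$ cancel in $\Pi_k$, and Lemma~\ref{lem:cubic} gives \eqref{eq:deltaG}.
\end{proof}

\begin{lemma}\label{lem:zero}
For all large $k$, $\delta_k=0$.
\end{lemma}
\begin{proof}
\emph{Step 1: solutions grow slowly.} By Lemma~\ref{lem:small}, $\delta_k\le Ce^{-\kappa k}$. Hence $b_k\to b$, and $(a_k,c_k)$ tends to some $(a,c)$ along even $k$ and to $(c,a)$ along odd $k$. By \eqref{eq:ineq} there is $x^\bullet\in D'\cap\R$ with $|a-c|<|b-x^\bullet|<a+c$. At this point the two limits of $\Gamma(\gamma_k^-)$ are positive definite, so their inverses define two norms on $\C^2$. By \eqref{eq:lyap}, the two limits of $M_k(x^\bullet)$ are isometries from one norm to the other.

Put $\eta=\kappa/4$. By continuity there is a disc $U\subset D'$ centered at $x^\bullet$, whose closure avoids $b$, such that
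\begin{equation}\label{eq:transfer}
\|(M_n\cdots M_k)^{\pm1}\|\le Ce^{\eta(n-k)}\quad\text{on }U,\text{ for all large $k$ and all }n\ge k .
\end{equation}
In particular $|N_k|\le Ce^{\eta k}$ on $U$. The same holds for $S_k$, because $|S_k|\le1+|N_k|$.

\emph{Step 2: an exact solution close to the sines.} Define holomorphic functions $R_k$ on $U$ by
\[
\binom{R_k}{R_{k-1}}=-\sum_{n\ge k}(M_n\cdots M_k)^{-1}\binom{G_n/a_n}{0}.
\]
Applying $M_k$ shows that this definition is consistent and that
\begin{equation}\label{eq:R}
a_kR_{k+1}+c_kR_{k-1}-X_kR_k=G_k .
\end{equation}
By \eqref{eq:transfer}, $|R_k|\le Ce^{-\kappa k}$. The sequence $\tilde S_k=S_k-R_k$ solves \eqref{eq:rec} exactly, and
\begin{equation}\label{eq:tau}
\tau_k:=N_k^2+\tilde S_k^2-1=-R_k\,(2S_k-R_k)=O(e^{-3\eta k})\quad\text{on }U .
\end{equation}

\emph{Step 3: $\tau_k$ is controlled by later defects.} Let
\[
Z_k=\binom{N_k}{N_{k-1}}\binom{N_k}{N_{k-1}}^{T}+\binom{\tilde S_k}{\tilde S_{k-1}}\binom{\tilde S_k}{\tilde S_{k-1}}^{T}-\Gamma(\gamma_k^-).
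\]
Its diagonal entries are $\tau_k$ and $\tau_{k-1}$. On $U$ the functions $X_k$ are bounded away from zero, so \eqref{eq:lyap} gives
\begin{equation}\label{eq:Z}
M_kZ_kM_k^T=Z_{k+1}+\Gamma(\gamma_{k+1}^-)-\Gamma(\gamma_k^+)=Z_{k+1}+O(\delta_k).
\end{equation}
The upper left entry of the first equality reads
\[
X_k^2\tau_k-2c_kX_k(Z_k)_{12}+c_k^2\tau_{k-1}=a_k^2\tau_{k+1}.
\]
Together with \eqref{eq:tau}, this shows that $Z_k=O(e^{-3\eta k})$. We now solve \eqref{eq:Z} backward from an index $n$ and let $n\to\infty$. By \eqref{eq:transfer} the contribution of $Z_n$ tends to zero, and we obtain
\[
\sup_U\|Z_k\|\le Ce^{-2\eta k}\varepsilon_k,\qquad \varepsilon_k:=\sum_{n\ge k}e^{2\eta n}\delta_n<\infty .
\]
Since $\tau_k$ is the lower right entry of $Z_{k+1}$,
\begin{equation}\label{eq:tau2}
\sup_U|\tau_k|\le Ce^{-2\eta k}\varepsilon_{k+1}.
\end{equation}

\emph{Step 4: $R_k$ is exponentially smaller than this bound.} The functions
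\[
\phi_k=k^{-1}\log|2S_k-R_k|
\]
are subharmonic and uniformly bounded above on $U$. Since $|S_k|\ge|N_k|-1$, Lemma~\ref{lem:growth} gives $\liminf\phi_k\ge g$ off the real axis. A sequence of subharmonic functions that is bounded above on a domain either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ \cite[Thm.~4.1.9]{hormander}. So $(\phi_k)$ is relatively compact in $L^1_{\rm loc}(U)$, and each of its limits is at least $g$ almost everywhere.

Let $3\varrho'$ be the radius of $U$, and let $I=[x^\bullet-\varrho',x^\bullet+\varrho']$. It follows that there is $\kappa'>0$ such that, for large $k$, the area mean of $\phi_k$ is at least $\kappa'$ on every disc of radius $\varrho'$ centered in $I$. By \eqref{eq:tau}, $\log|R_k|=\log|\tau_k|-k\phi_k$ almost everywhere. The sub-mean inequality for $\log|R_k|$ on these discs and \eqref{eq:tau2} give
\[
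\sup_I|R_k|\le Ce^{-\kappa'k}e^{-2\eta k}\varepsilon_{k+1}.
\]

\emph{Step 5: conclusion.} By \eqref{eq:deltaG} and \eqref{eq:R}, $\delta_k$ is at most a constant times the largest of $\sup_I|R_j|$ for $k-1\le j\le k+2$. The sequence $\varepsilon_k$ is nonincreasing, so
\[
e^{2\eta k}\delta_k\le Ce^{-\kappa'k}\varepsilon_k .
\]
Summing over $k\ge K$ gives $\varepsilon_K\le Ce^{-\kappa'K}\varepsilon_K$. For large $K$ this forces $\varepsilon_K=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let the method be anytime optimal for a regular criterion $(E,W)$. By Lemma~\ref{lem:zero} it is a rescaled oscillator, with the normalization $\max_EWp_k^2=1$. By Proposition~\ref{prop:inv} it conserves \eqref{eq:V}.

We next identify $W$. By Proposition~\ref{prop:phase} the roots of $p_k$ become dense in $\Sigma$, and therefore so do the alternation points. At such a point in $\Sigma$ we have $Wp_k^2=1\ge W_*p_k^2$. Since $E$ is closed and $W$ is continuous, $\Sigma\subset E$ and $W\ge W_*$ on $\Sigma$. On the dense set where $\Theta/\pi$ is irrational we have $\limsup_kW_*p_k^2=1$, so $W\le W_*$ there. Hence $W=W_*$ on $\Sigma$.

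For real $\lambda\notin\Sigma$, the matrix $M_{k+1}M_k$ has determinant $1$, and its trace $(X^2-a^2-c^2)/(ac)$ has modulus greater than $2$. Bounded solutions of \eqref{eq:rec} then tend to zero. If $W(\lambda)>0$, the sequence $p_k(\lambda)$ is bounded, so it tends to zero. By \eqref{eq:v}, $\lambda$ is a root of the nonzero polynomial $Xv$. There are thus finitely many such points, and for large $k$ none of them is an alternation point.

All alternation points therefore lie in $\Sigma$. They strictly separate and enclose the roots, which gives the second condition of properness. If $s_k=p_k(0)$ were eventually constant, \eqref{eq:rec} would give $\mu=0$, and \eqref{eq:v} would give $v(0)=0$. Then $W(0)=W_*(0)>0$ by Proposition~\ref{prop:phase}, which the definition of a criterion excludes. So the oscillator is proper.

Conversely, take a proper rescaled oscillator. We know that $\mu\ge0$. If $\mu=0$, then $v(0)=c_k^2(s_k-s_{k-1})^2\ne0$, so $W_*(0)=0$. Thus $(\Sigma,W_*)$ is a regular criterion. The roots of $p_k$ in the interior of $\Sigma$ cut $\Sigma$ into closed pieces. By Proposition~\ref{prop:phase}, the values of $\Phi_k$ at the two ends of a piece are distinct multiples of $\pi/2$. Each piece therefore contains a point where $W_*p_k^2$ takes its maximal value $1$. By properness, the $k$ roots cut $[\mu,L]$ into $k+1$ closed intervals, each of which contains a piece. The roots are simple, so we obtain $k+1$ alternation points.
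\end{proof}

\subsection{An explicit method with two time steps}
The case $a\neq c$ does occur. Let $0<c<a$ and $b>a+c$, and set
\[
p_0=1,\qquad p_1=X,\qquad 2c\,p_2=Xp_1-(a^2-c^2)p_0 .
\]
Continue by \eqref{eq:rec}, with $(a_k,c_k)=(a,c)$ for even $k\ge2$ and $(a_k,c_k)=(c,a)$ for odd $k\ge3$. Then $p_2=\gamma_2p_1$, so $v=\Delta X^2$ and $W_*=(\lambda-b)^{-2}$.

On the left component of $\Sigma$ we have $p_k/X=\cos(\theta_2+\dots+\theta_k)$. Across this component, $\theta_j$ runs from $0$ to $\pi$ for even $j$, and from $0$ back to $0$ for odd $j$. This gives $\lfloor k/2\rfloor+1$ alternation points. As $p_k$ has the parity of $k$ in $X$, there are $k+1$ on $\Sigma$. The Heavy-ball method with $P_k=p_k/p_k(0)$ is therefore optimal at every iteration $k\ge1$.

\section{Shifted gradients and longer memory}\label{sec:memory}
One might hope to escape Corollary~\ref{cor:interval} by extrapolating the gradient, as Nesterov does, or by storing more vectors. A \emph{method with memory $m$} keeps vectors $y_k^1,\dots,y_k^m$, which start as multiples of $q_0$. It updates them by
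\[
y_{k+1}^i=\sum_{j=1}^m\big(B_k^{ij}+\tilde B_k^{ij}A\big)y_k^j
\]
with predetermined real coefficients, and it outputs $q_k=y_k^1=P_k(A)q_0$ with $P_k(0)=1$. Heavy-ball and Nesterov's method both have memory two.

\begin{theorem}\label{thm:memory}
Let $([\mu,L],W)$ be a criterion with $W$ rational and positive on $(\mu,L)$. Suppose that $(\lambda-\mu)(L-\lambda)/W$ is not a polynomial. If a method with memory $m$ is optimal at the iterations $k,k+1,\dots,k+m$, then $k\le Cm^5$, where $C$ depends only on the criterion.
\end{theorem}

This covers the squared gradient norm for every $\mu\ge0$, and the suboptimality for every $\mu>0$.

\subsection{Proof of the theorem}
We use the following consequence of the theorem of Brownawell and Masser \cite{bm}; see also \cite{voloch}. Let $z_1,\dots,z_n$ be nonzero meromorphic functions on a compact Riemann surface of genus $\mathfrak g$, with all zeros and poles in a finite set $\mathcal S$. If their sum vanishes and no proper nonempty subsum does, then for all $i,j$
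\begin{equation}\label{eq:bm}
\deg(z_i/z_j)\le n^2(|\mathcal S|+2\mathfrak g).
\end{equation}

Let $J=[\mu,L]$. Let $p_k$ be the optimal polynomial of degree $k$, scaled so that $Y_k:=Wp_k^2$ has maximum $1$ on $J$. Lemma~\ref{lem:growth} applies, since its proof uses only alternation.

\begin{lemma}\label{lem:branch}
For all large $k$, the function $Y_k-1$ has a boundedly finite number of zeros of odd order, and it has a simple zero outside $J$. For $i\ne j$, the functions $Y_i-1$ and $Y_j-1$ have no common zero outside $J$.
\end{lemma}
\begin{proof}
Let $i<j$ and $-1<t<1$. The polynomial $p_j+tp_i$ alternates in sign at the alternation points of $p_j$, so all its $j$ roots lie in $J$. By continuity the same holds for $t=\pm1$. This proves the last claim.

Let $n$ be the degree of the numerator of $W$ in lowest terms, and let $n_0\le2$ be the number of endpoints of $J$ at which $W$ vanishes. The hypothesis on $W$ says that $n>n_0$. For large $k$, the function $Y_k-1$ has $2k+n$ zeros in $\C$. The $k-1$ inner alternation points are zeros of even order, so at most $n+2$ zeros have odd order.

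Let $n_\mu,n_L\ge0$ be the orders of $W$ at the endpoints. Near $J$,
\begin{equation}\label{eq:logder}
\frac{Y_k'}{Y_k}=\frac{n_\mu}{z-\mu}+\frac{n_L}{z-L}+\sum_{j=1}^k\frac2{z-\zeta_j}+\psi(z),
\end{equation}
where $\psi$ is holomorphic, real on the axis and independent of $k$. For large $k$ this expression has negative derivative on $J$ away from its poles. So each of the $k+1$ intervals into which the roots cut $J$ contains one zero of $Y_k-1$, of order at most two. If $n_\mu=0$, then $Y_k'/Y_k<0$ on the first interval, and the zero there is simple. The same argument applies at $L$. Hence $J$ contains at most $2k+n_0$ zeros, and there is a zero $z_k\notin J$.

Suppose that $z_k$ is a multiple zero along a subsequence, which we may assume converges in $\C\cup\{\infty\}$. If the limit lies in $J$, then \eqref{eq:logder} cannot vanish at $z_k$ for large $k$. Indeed, for nonreal $z_k$ its imaginary part has modulus at least $|\im z_k|(k/C-C)$, and for real $z_k$ all its polar terms have the same sign and dominate $\psi$.

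If the limit lies outside $J$, Lemma~\ref{lem:growth} gives $|W(z_k)|\le Ce^{-2kg(z_k)}$. Since $W$ is rational, the limit is finite and is a zero of $W$, and the convergence is exponentially fast. Then $W'/W$ is exponentially large at $z_k$, while $p_k'/p_k=O(k)$ there. So again $Y_k'(z_k)\ne0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
By enlarging $C$ we may assume that $k$ is large. Each of $P_k,\dots,P_{k+m}$ is a combination of the $m$ polynomials that describe $y_k^1,\dots,y_k^m$, with polynomial coefficients of degree at most $m$. Cramer's rule gives polynomials $\varpi_j$ of degree at most $m^2$, not all zero, such that
\[
\sum_{j=k}^{k+m}\varpi_jp_j=0 .
\]

Adjoin $\sqrt W$ and $\sqrt{Y_k-1},\dots,\sqrt{Y_{k+m}-1}$ to $\C(\lambda)$. This gives a Galois extension $\mathcal K$, of some degree $\ell$. By Lemma~\ref{lem:branch} it has at most $Cm$ branch points, so the Riemann--Hurwitz formula gives $2\mathfrak g\le C\ell m$. In $\mathcal K$ put
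\[
F_j=\sqrt Wp_j+\sqrt{Y_j-1},\qquad\text{so that}\qquad F_j+F_j^{-1}=2\sqrt Wp_j .
\]
Let $\mathcal S$ consist of the points above $\infty$, above the zeros and poles of $W$, and above the zeros of the nonzero $\varpi_j$. Then $|\mathcal S|\le C\ell m^3$. In the relation
\[
\sum_{j}\big(\varpi_jF_j+\varpi_jF_j^{-1}\big)=0,
\]
every nonzero term has all its zeros and poles in $\mathcal S$.

Take a minimal vanishing subsum of the nonzero terms. It involves two indices $i\ne j$, because $F_j+F_j^{-1}\ne0$. Let $\omega$ be the ratio of a term with index $i$ to a term with index $j$. There are at most $2m+2$ terms, so \eqref{eq:bm} gives $\deg\omega\le C\ell m^5$.

At a simple zero of $Y_j-1$ outside $J$, both $W$ and $Y_i-1$ are finite and nonzero, by Lemma~\ref{lem:branch}. So $Y_j-1$ is not a square in $\C(\lambda,\sqrt W,\sqrt{Y_i-1})$. Some automorphism $\sigma$ of $\mathcal K$ therefore fixes this subfield and sends $F_j$ to $F_j^{-1}$. Then $\omega/\sigma(\omega)=F_j^{\pm2}$, and hence $\deg F_j^2\le2C\ell m^5$.

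On the other hand $4Y_j=F_j^2+2+F_j^{-2}$, and $Y_j$ has degree at least $2j\ell$ in $\mathcal K$. Thus $\deg F_j^2\ge j\ell\ge k\ell$. Comparing the two bounds proves the theorem.
\end{proof}

\section{Conclusion}
The change of variables behind the Lyapunov function of \texttt{HB}2 is available for every anytime optimal Heavy-ball method. Exact optimality forces a St\"ormer--Verlet scheme with at most two alternating time steps, and the conserved energy determines the criterion. For rational criteria on an interval, shifted gradients and any bounded amount of memory add no further cases.

We have not settled whether Theorem~\ref{thm:main} holds for criteria that are merely continuous, nor whether Theorem~\ref{thm:memory} extends to nonrational ones. We also have no reason to believe that the exponent $5$ is sharp.

\end{document}
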